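# WAITING TIMES AND MINIMAX ERROR BOUNDS FOR PERTURBED NEWTON-LIKE METHODS ON BANACH SPACES WITH A CONVERGENCE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros's convergence theorem for perturbed Newton-like methods assumes that $T^ta\to0$, where $T=L'(a)+P$. Here $L$ majorizes the differentiable part of the equation, and $P$ accounts for the nondifferentiable term and the perturbations. We ask what accuracy this hypothesis can guarantee. Suppose that $P$ is linear with $P\le\kappa T$, that $L'$ has increasing increments, and that the generalized norm takes values in a lattice. We improve the known error bound $T^na$ to $\mathbb E\,T^{\Theta_n}a$, where $\Theta_n\ge n$ is an explicit waiting time. If $\|T^ta\|\le\varepsilon(t)$ for a given positive nonincreasing null sequence, then no method with $n$ local evaluations, even a randomized one, improves the worst-case bound $\mathbb E\,\varepsilon(\Theta_n)$ by more than a factor $n$. For $\kappa=0$ and $\kappa=1$ this bound is exactly the minimax error. For $\kappa=0$, $\Theta_n$ is the number of tosses of a fair coin needed to obtain $n$ heads in a row.

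**Subject Classification Codes.** 65J15, 65Y20, 47H07, 47J25.

**Key Words and Phrases.** Convergence structure, perturbed Newton-like methods, nondifferentiable operator, minimax error, success runs.

## I. INTRODUCTION

We consider the equation

$$F(x)+Q(x)=0 \tag{1}$$

on a convex subset $D$ of a Banach space $X$, where $F$ is continuously differentiable and $Q$ is continuous. Argyros [1] studied the perturbed Newton-like method, which in residual form reads

$$x_{n+1}=x_n+A(x_n)^*\big[r_n-F(x_n)-Q(x_n)\big],\qquad x_0=0. \tag{2}$$

Here $A(x)$ approximates $F'(x)$, the star denotes inversion by the Neumann series, and the $r_n$ are perturbations.

Following Meyer [9], he measured errors by a generalized norm $|\cdot|$ with values in an ordered Banach space. An order convex operator $L$ majorizes $I-F$ on an order interval $[0,a]$. Operators $K$, $M$, $M_1$ bound the error in the derivative, the term $Q$ and the perturbations. Convergence comes from condition (C$_{14}$) of [1]:

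$$T^ta\to0,\qquad\text{where } T=L'(a)+P,\quad P=K+M+M_1. \tag{3}$$

For $r_n=0$, estimates (13) and (15) of [1] give $|x^*-x_n|\le T^na$. This is the bound one would expect for simple iteration. The usual proof of fast convergence is not available, because (3) does not imply that $I-T$ has a bounded inverse.

We determine how far this estimate can be improved, taking $M$ to be linear. Our main further assumption is that $L'$ has increasing increments, which holds in both examples of [1] and for all polynomials with positive coefficients. Let the ordered space be a lattice, let $P\le\kappa T$, and let $\|T^ta\|\le\varepsilon(t)$ with $\varepsilon$ positive and decreasing to zero. We prove that the smallest worst-case error $W_n$ attainable with $n$ evaluations satisfies

$$\tfrac1n\,\mathbb E\,\varepsilon(\Theta_n)\le W_n\le\mathbb E\,\varepsilon(\Theta_n).$$

Method (2) achieves the upper bound, which is an equality for $\kappa=0$ and $\kappa=1$. We also find $W_n$ exactly, for every $\kappa$, when $L$ is affine.

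For instance, let $\varepsilon(t)=(1+t)^{-\gamma}$ with $0<\gamma<1$, so that the estimate of [1] is about $n^{-\gamma}$. Then $W_n\sim\Gamma(1-\gamma)2^{-\gamma(n+1)}$ if $\kappa=0$, whereas $W_n\sim(\kappa/n)^\gamma$ for every fixed $\kappa>0$. On this class, an arbitrarily small nondifferentiable term reduces the best rate from geometric to polynomial.

The closest upper bounds known to us concern finite systems of positive polynomial equations, with $a=x^*$ and $P=0$. Esparza, Kiefer and Luttenberger [3] bound Newton's error by a multiple of $2^{-n}d$ when $d>0$ and $Td\le d$. Etessami, Stewart and Yannakakis [5] obtain a bound of order $2^{-n}\|(I-T)^{-1}\|$ when $a\le1$ and the spectral radius of $T$ is less than one. For $P=0$ our estimate is at most $2^{-n}\sum_{t\ge n}T^ta$, and it remains finite and optimal when this series diverges. For the theory of (1) with real norms, see [13].

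Minimax properties of Newton's method under real-norm hypotheses were studied by Maistrovskii [8] and, for concave scalar equations, by Wang, Chen and Xia [12]. Jang and Ryu [7] showed that higher derivatives do not help deterministic methods to beat simple iteration on contractions. Our case $\kappa=1$ is an analogue of their theorem. We know of no earlier lower bound in terms of the decay in (3).

Our examples use the device of hiding coordinates along a chain, which goes back to [10]; see also [2], [7]. Chains of squarings are familiar in the study of polynomial systems (see [11]), and the description of Newton iterates by derivation trees in [4] suggested their use here.

## II. PRELIMINARIES

We first recall the setting of [1], [9].

**Definition 1.** A *convergence structure* $(X,V,E)$ consists of a real Banach space $X$, a real Banach space $V$ ordered by a closed convex cone $C$ on which its norm is monotone, and a closed convex cone $E$ with $\{0\}\times C\subseteq E\subseteq X\times C$. Whenever the set $\{q:(x,q)\in E\}$ is nonempty, it is required to have a least element $|x|$, and $\|x\|\le\big\||x|\big\|$. We put $U(a)=\{x:(x,a)\in E\}$.

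**Definition 2.** Let $H$ be a bounded linear operator on $X$. The set $B(H)$ consists of the positive bounded linear operators $S$ on $V$ such that $(x,q)\in E$ implies $(Hx,Sq)\in E$. We write $H^*y=\sum_{i\ge0}(I-H)^iy$ when the series converges.

Next we introduce the waiting times.

**Definition 3.** Fix $\kappa\in[0,1]$. Perform independent trials, each resulting in a *gain* with probability $\kappa$, and in a *head* or a *tail* with probability $(1-\kappa)/2$ each. The *score* is the total number of gains plus the number of heads since the last tail. Define:

- $\Theta_n$, the first time the score reaches $n$;
- $Z_m$, the time of the $m$-th gain;
- $Y_j$, the first time that $j$ consecutive trials without a tail have occurred;
- $\Theta_{n,j}$, for $0\le j\le n$, the time needed to obtain first $n-j$ gains and afterwards $j$ consecutive trials without a tail.

We set $Y_0=Z_0=0$. If $\kappa=0$, then $Z_m=\infty$ for $m\ge1$, and we use the conventions $T^\infty a=0$ and $\varepsilon(\infty)=0$. The variable $\Theta_{n,j}$ is distributed as the sum of independent copies of $Z_{n-j}$ and $Y_j$. Throughout,

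$$\beta=\frac2{1+\kappa}$$

is the reciprocal of the probability of avoiding a tail.

The second identity below is the classical renewal equation for success runs [6, Ch. XIII].

**Lemma 1.** For $n\ge1$ and $j,\tau\ge0$,

$$\Theta_n=\min_{1\le i\le n}\Theta_{n,i}, \tag{4}$$

$$\sum_{t\le\tau}\Pr(Y_j=t)\,\beta^{(j-\tau+t)^+}=\begin{cases}1,&\tau\ge j,\\0,&\tau<j.\end{cases} \tag{5}$$

**Proof.** At time $\Theta_{n,i}$ the score is at least $n$. At time $\Theta_n$, let $i$ be the length of the final stretch of trials without a tail. Then $1\le i\le n$, and exactly $n-i$ gains precede this stretch. This gives (4).

For $\tau\ge j$, the probability that trials $\tau-j+1,\dots,\tau$ contain no tail is $\beta^{-j}$. This event implies $Y_j\le\tau$, and its conditional probability given $Y_j=t\le\tau$ is $\beta^{-\min(j,\tau-t)}$. Summing over $t$ gives (5). For $\tau<j$ the sum vanishes, because $Y_j\ge j$. ∎

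The next lemma is the main step in the upper bound.

**Lemma 2.** Let $T$ be a positive bounded linear operator on $V$, and let $a\in C$ satisfy $T^ta\to0$. Let $e_0,e_1,\dots\in[0,a]$. Suppose that for all $k\ge0$ and $y\in V$,

$$y\ge e_{k+1}\ \text{ and }\ y\ge\tfrac12e_k\quad\Longrightarrow\quad e_{k+1}\le T\big(\kappa e_k+(1-\kappa)y\big). \tag{6}$$

Then $e_n\le\mathbb E\,T^{\Theta_n}a$ for all $n$.

**Proof.** Describe the trials by a state $(m,r)$, where $m$ is the target score minus the number of gains, and $r$ is the number of heads since the last tail. The process stops when $r\ge m$. Let $\Theta(m,r)$ be the remaining time, and put

$$v_N(m,r)=\mathbb E\,T^{\min(\Theta(m,r),N)}a.$$

Then $v_N(m,r)=a$ if $N=0$ or $r\ge m$. For $r<m$, conditioning on the first trial gives

$$v_{N+1}(m,r)=T\Big[\kappa\,v_N(m-1,r)+\frac{1-\kappa}2\big(v_N(m,r+1)+v_N(m,0)\big)\Big]. \tag{7}$$

For a finitely supported measure $\mu$ on the nonnegative integers, write $v_N(m,\mu)=\sum_r\mu(r)v_N(m,r)$. We claim that, for $0\le i\le m$ and $\rho>0$,

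$$\mu[r,\infty)\ge\rho\,2^{i-r}\ \ (0\le r\le i)\quad\Longrightarrow\quad\rho\,e_{m-i}\le v_N(m,\mu). \tag{8}$$

For $N=0$ this holds because $\mu$ has mass at least $\rho$ and $e_{m-i}\le a$. Assume (8) for $N$, and let $\mu$ satisfy its premise. Put $\sigma=\mu[m,\infty)$. If $\sigma\ge\rho$, then $v_{N+1}(m,\mu)\ge\sigma a\ge\rho e_{m-i}$, as required.

Suppose now that $\sigma<\rho$, which forces $i<m$. Put $\rho'=\rho-\sigma$ and $k=m-i-1$. The restriction $\mu'$ of $\mu$ to $[0,m)$ satisfies

$$\mu'[r,\infty)\ge\rho2^{i-r}-\sigma\ge\rho'2^{i-r}\qquad(0\le r\le i).$$

Form $\mu''$ by moving half of the mass of $\mu'$ at each $r$ to $r+1$, and the other half to $0$. Then

$$\mu''[r,\infty)\ge\rho'2^{i-r}\qquad(0\le r\le i+1).$$

Apply the induction hypothesis to $\mu'$ with parameters $(m-1,i,\rho')$, and to $\mu''$ with parameters $(m,i,\rho')$ and $(m,i+1,\rho'/2)$. We obtain

$$\rho'e_k\le v_N(m-1,\mu'),\qquad\rho'e_{k+1}\le v_N(m,\mu''),\qquad\tfrac12\rho'e_k\le v_N(m,\mu'').$$

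Hence (6) applies with $y=v_N(m,\mu'')/\rho'$. Using $e_{k+1}\le a$ and (7), we get

$$\rho e_{k+1}\le\sigma a+T\big[\kappa v_N(m-1,\mu')+(1-\kappa)v_N(m,\mu'')\big]=v_{N+1}(m,\mu).$$

This proves (8).

Finally take $m=n$, $i=0$, $\rho=1$, and let $\mu$ be the unit mass at $0$. Since $\Theta_n$ is almost surely finite and the sequence $T^ta$ is bounded, we may let $N\to\infty$. ∎

## III. CONVERGENCE ANALYSIS

Let $K,M,M_1$ be positive bounded linear operators on $V$, let $a\in C$, and define $P$ and $T$ by (3). We use the following conditions.

(H$_1$) $U(a)\subseteq D$. The operator $L$ is $C^1$ near $[0,a]$ and order convex, that is, $L'(u)\le L'(v)$ for $0\le u\le v\le a$.

(H$_2$) For $x,y\in U(a)$ with $|x|+|y|\le a$,

$$L'(|x|)\in B(I-A(x)),\qquad K+L'(|x|+|y|)-L'(|x|)\in B\big(A(x)-F'(x+y)\big),$$

$$\big(Q(x)-Q(x+y),\,M|y|\big)\in E.$$

(H$_3$) $(r_0-F(0)-Q(0),L(0))\in E$, $\ (r_{n+1}-r_n,\,M_1|x_{n+1}-x_n|)\in E$ for $n\ge0$, and $r_n\to0$.

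(H$_4$) $L(a)+Pa\le a$ and $T^ta\to0$.

These are the conditions of [1] for linear $M$. The first bound in (H$_2$) is derived there from (C$_8$), (C$_9$) and (C$_{12}$). Our condition on $r_n$ is the variant in [1, Remark 1(h)], with the sign needed when $E$ is not symmetric.

The additional hypothesis is that $L'$ has increasing increments:

(H$_5$) $L'(u+h)-L'(u)\le L'(v+h)-L'(v)$ whenever $0\le u\le v$, $h\ge0$ and $v+h\le a$.

Part (i) of the following theorem is essentially contained in [1], [9]. We include its proof because the other parts depend on it.

**Theorem 1.** Assume (H$_1$)–(H$_4$).

(i) The iteration (2) is well defined and converges to a solution $x^*\in U(a)$ of (1), and $|x^*-x_n|\le T^na$.

(ii) Assume also (H$_5$) and $P\le\kappa T$. If $V$ is a vector lattice, or if $P=\kappa T$, then

$$|x^*-x_n|\le\mathbb E\,T^{\Theta_n}a. \tag{9}$$

In particular, no lattice assumption is needed when $P=0$ and $\kappa=0$.

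(iii) If $L$ is affine and $P\le\kappa T$, then $|x^*-x_n|\le\mathbb E\,T^{Z_n}a$.

**Proof.** Put $\Phi=L+P$. By order convexity,

$$L'(u)(v-u)\le\Phi(v)-\Phi(u)\le T(v-u)\qquad(0\le u\le v\le a). \tag{10}$$

Write

$$h_k=x_{k+1}-x_k,\qquad c_k=|h_k|,\qquad s_k=\sum_{i<k}c_i,\qquad g_k=r_k-F(x_k)-Q(x_k).$$

Let $B_k=L'(s_k)$ if (H$_5$) holds, and $B_k=L'(|x_k|)$ otherwise. Since $|x_k|\le s_k$, in both cases $B_k\in B(I-A(x_k))$ and $B_k\le L'(s_k)$. Define

$$q_0=L(0),\qquad q_{k+1}=\Phi(s_{k+1})-\Phi(s_k)-B_kc_k.$$

We show by induction that these quantities exist and satisfy

$$s_k\le a,\qquad(g_k,q_k)\in E,\qquad s_k+q_k\le\Phi(s_k). \tag{11}$$

For $k=0$ this follows from (H$_3$). If (11) holds for $k$, then (10) and (H$_4$) give

$$B_k(a-s_k)+q_k\le\Phi(a)-s_k\le a-s_k.$$

Consequently $\sum_{i=t}^{t'}B_k^iq_k\le B_k^t(a-s_k)\le T^ta$. Thus the series $h_k=A(x_k)^*g_k$ converges, and $c_k\le a-s_k$. From $h_k=(I-A(x_k))h_k+g_k$ we get

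$$c_k\le B_kc_k+q_k. \tag{12}$$

This yields $s_{k+1}+q_{k+1}\le\Phi(s_{k+1})$. Moreover,

$$g_{k+1}=\int_0^1\big[A(x_k)-F'(x_k+\theta h_k)\big]h_k\,d\theta+\big[Q(x_k)-Q(x_{k+1})\big]+\big[r_{k+1}-r_k\big].$$

By (H$_2$) and (H$_3$),

$$|g_{k+1}|\le Pc_k+\int_0^1\big[L'(|x_k|+\theta c_k)-L'(|x_k|)\big]c_k\,d\theta.$$

For either choice of $B_k$, the operator in brackets is at most $L'(s_k+\theta c_k)-B_k$. Hence $|g_{k+1}|\le q_{k+1}$, and the induction is complete.

Sum (12) over $n<k\le m$ and use $B_mc_m\le\Phi(s_{m+1})-\Phi(s_m)$. For $m\ge n$ this gives

$$s_{m+1}-s_{n+1}\le\Phi(s_{m+1})-\Phi(s_n)-B_nc_n\le T(s_{m+1}-s_n). \tag{13}$$

It follows that $s_{m+1}-s_n\le T^na$. Therefore $s_n\to s_\infty\le a$ and $x_n\to x^*\in U(a)$, and

$$|x^*-x_n|\le e_n:=s_\infty-s_n\le T^na.$$

Since $q_{k+1}\le Tc_k\to0$ and $r_k\to0$, the point $x^*$ solves (1). This proves (i).

Now assume (H$_5$). For $0\le\theta\le1$ it gives

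$$L'(s_k+\theta e_k)+L'(s_k+(1-\theta)e_k)\le L'(s_k)+L'(s_\infty).$$

Integrating in $\theta$, we find $L(s_\infty)-L(s_k)\le\frac12(B_k+L'(a))e_k$. Let $m\to\infty$ in (13) and use $c_k=e_k-e_{k+1}$. The result is

$$e_{k+1}\le B_ke_{k+1}+\tfrac12\big(L'(a)-B_k\big)e_k+Pe_k. \tag{14}$$

If $y\ge e_{k+1}$ and $y\ge e_k/2$, we deduce that

$$e_{k+1}\le L'(a)y+Pe_k=Ty+P(e_k-y).$$

When $P=\kappa T$, this is (6). When $V$ is a lattice, apply the same inequality to $y'=y\wedge e_k$, which still dominates $e_{k+1}$ and $e_k/2$. Since $e_k-y'\ge0$, we obtain

$$e_{k+1}\le T\big(\kappa e_k+(1-\kappa)y'\big),$$

and (6) follows because $y'\le y$. Lemma 2 now proves (ii).

If $L$ is affine, (14) becomes

$$e_{k+1}\le Te_{k+1}+P(e_k-e_{k+1})\le(1-\kappa)Te_{k+1}+\kappa Te_k.$$

Substitute this inequality into itself repeatedly. The remainder tends to zero by (H$_4$), so $e_{k+1}\le\mathbb E\,T^{Z_1}e_k$. As $Z_n$ is a sum of $n$ independent copies of $Z_1$, part (iii) follows. ∎

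**Remark 1.** Condition (H$_5$) cannot be omitted from (ii), even when $P=0$. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,0]$, $\psi'\le1$ and $\psi(u)\ge u-\delta$. Take $X=V=\mathbb R^{n+1}$, $E=\{(x,q):0\le x\le q\}$, $a=(1,\dots,1)$, and

$$L(u)=(1,\psi(u_0),\dots,\psi(u_{n-1})),\qquad F=I-L,\quad A=F',\quad Q=0.$$

Let $\varepsilon$ be positive and nonincreasing. Use a weighted $\ell_1$ norm of total weight $\varepsilon(n)$, almost all of it on the last coordinate. Then $\|T^ta\|\le\varepsilon(t)$ for all $t$. The last coordinate of the $n$-th Newton iterate is $0$, while that of $x^*$ is at least $1-n\delta$. The error is therefore arbitrarily close to $\varepsilon(n)$.

## IV. THE LOWER BOUND

Fix $\kappa\in[0,1]$ and a positive nonincreasing null sequence $\varepsilon(0),\varepsilon(1),\dots$.

**Definition 4.** A *setting* consists of $X,V,E,D,a,L,K,M$, with $M_1=0$, such that $V$ is a lattice, conditions (H$_1$), (H$_4$), (H$_5$) hold, and

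$$P\le\kappa T,\qquad\|T^ta\|\le\varepsilon(t)\quad(t\ge0).$$

Its *equations* are the triples $(F,Q,A)$ that satisfy (H$_2$) and (H$_3$) with $r_n=0$. Each has the solution $x^*$ given by Theorem 1.

A *method with $n$ evaluations* knows the setting and may use a random seed. It chooses points $p_0,\dots,p_{n-1}\in D$ in succession, and at each it receives the germs of $F$, $Q$ and $A$. In particular, it receives their values and all derivatives that exist. It then returns a point $p_n\in D$. Its error is the supremum of $\mathbb E\|p_n-x^*\|$ over the equations of the setting.

We denote by $W_n$ the supremum, over all settings, of the infimum of the errors of such methods. We define $W_n^{\rm aff}$ in the same way, using only settings with affine $L$.

**Theorem 2.** For every $n\ge1$,

$$\frac1n\,\mathbb E\,\varepsilon(\Theta_n)\le\max_{0\le j\le n}\mathbb E\,\varepsilon(\Theta_{n,j})\le W_n\le\mathbb E\,\varepsilon(\Theta_n). \tag{15}$$

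If $\kappa=0$ or $\kappa=1$, then $W_n=\mathbb E\,\varepsilon(\Theta_n)$. For every $\kappa$,

$$W_n^{\rm aff}=\mathbb E\,\varepsilon(Z_n). \tag{16}$$

Method (2) achieves all the upper bounds. The lower bounds hold already for finite-dimensional settings with $K=0$ and $L$ of degree at most two.

**Proof.** The upper bounds follow from Theorem 1. The first inequality in (15) follows from (4). If $\kappa=0$ or $\kappa=1$, then $\Theta_n=\Theta_{n,n}$. Also $\Theta_{n,0}=Z_n$. It therefore suffices to fix $j\in\{0,\dots,n\}$ and prove the lower bound $\mathbb E\,\varepsilon(\Theta_{n,j})$, using an affine $L$ when $j=0$.

*The majorant.* Let $N\ge n$. Take $V=\mathbb R^{N+1}$ with the coordinatewise order, and $a=(1,\dots,1)$. Put $L(u)_0=1$, $(Mu)_0=0$, and

$$\begin{aligned}
L(u)_i&=(1-\kappa\beta)\,u_{i-1}^2,&(Mu)_i&=\kappa\beta\,u_{i-1}&&(1\le i\le j),\\
L(u)_i&=(1-\kappa)\,u_{i-1},&(Mu)_i&=\kappa\,u_{i-1}&&(j<i\le N).
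\end{aligned}$$

All coefficients are nonnegative, so $L$ is order convex and satisfies (H$_5$). Also $L(a)+Ma=a$. Since $2-\kappa\beta=\beta$, the operator $T$ is a shift with multiplier $\beta$ in rows $1,\dots,j$ and multiplier $1$ in the later rows. Hence $M=\kappa T$ and $T^{N+1}=0$. All coordinates of $T^ta$ are at most $2^j$, and for $i\ge j$,

$$(T^ta)_i=\begin{cases}\beta^{(j-i+t)^+},&t\le i,\\0,&t>i.\end{cases} \tag{17}$$

*The norm.* Put $\Delta_k=\varepsilon(k)-\varepsilon(k+1)\ge0$. Define $w_i=0$ for $i<j$, and

$$w_i=\sum_k\Delta_k\Pr(Y_j=k-i+j)\qquad(i\ge j).$$

By telescoping,

$$\sum_{i\ge j+m}w_i=\mathbb E\,\varepsilon(Y_j+m)\qquad(m\ge0). \tag{18}$$

For $t\ge j$, interchange the sums and apply (5) with $\tau=k-t+j$. This gives

$$\sum_{i\ge t}w_i\,\beta^{(j-i+t)^+}=\sum_{k\ge t}\Delta_k=\varepsilon(t).$$

For $t<j$, the coordinates in (17) are no larger than they are for $t=j$. Thus $\sum_{i\le N}w_i(T^ta)_i\le\varepsilon(t)$ for all $t$.

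To obtain strictly positive weights, take $0<\eta<1$ and set

$$w_i'=(1-\eta)w_i+\frac{\eta\,\varepsilon(N)}{2^j(N+1)},\qquad\|u\|=\sum_{i=0}^Nw_i'|u_i|.$$

Then $\|T^ta\|\le\varepsilon(t)$ for all $t$.

*The space.* Let $R$ be a large integer, and let $\mathcal H$ be the space $\ell_1$ over $\{0,\dots,N\}\times\{1,\dots,R\}$, with unit vectors $\mathbf e(\cdot)$. Take $X=\mathcal H^{N+1}$. For $x=(x^0,\dots,x^N)$ put

$$|x|=\big(\|x^i\|_1\big)_{i=0}^N,\qquad\|x\|=\big\||x|\big\|.$$

Let $E=\{(x,q):|x|\le q\}$ and $D=\{x:\|x^i\|_1<2\text{ for all }i\}$. This completes the setting.

*The equations.* Choose $\omega_l\in\{l\}\times\{1,\dots,R\}$, for $0\le l\le N$, independently and uniformly at random. For $\delta>0$ and $\nu=1,2$, define $S_\nu:\mathcal H\to\mathcal H$ by

$$S_\nu(h)=\sum_{l<N}\big((h(\omega_l)-\delta)^+\big)^\nu\,\mathbf e(\omega_{l+1}). \tag{19}$$

Put $F(x)^0=x^0-\mathbf e(\omega_0)$, $Q(x)^0=0$, and

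$$\begin{aligned}
F(x)^i&=x^i-(1-\kappa\beta)S_2(x^{i-1}),&Q(x)^i&=-\kappa\beta S_1(x^{i-1})&&(1\le i\le j),\\
F(x)^i&=x^i-(1-\kappa)x^{i-1},&Q(x)^i&=-\kappa S_1(x^{i-1})&&(j<i\le N).
\end{aligned}$$

Take $A=F'$. The map $S_1$ is $1$-Lipschitz, the derivative $S_2'$ is $2$-Lipschitz, and $S_2'(0)=0$. Hence (H$_2$) and (H$_3$) hold for every $\omega$.

The system is triangular, so it has exactly one solution. This solution has the form

$$x^{*i}=\sum_l\xi_{il}(\delta)\,\mathbf e(\omega_l),$$

where the coefficients are nonnegative, independent of $\omega$ and $R$, and continuous in $\delta\ge0$. For $\delta=0$ we have $x^{*j}=\mathbf e(\omega_j)$, and each later row moves a fraction $\kappa$ of the mass at $\omega_l$ to $\omega_{l+1}$. Consequently,

$$\sum_{l\ge n}\xi_{il}(0)=\Pr(Z_{n-j}\le i-j)\qquad(j\le i\le N). \tag{20}$$

*What a method can learn.* Fix a method. Define the $k$-th truncated equation by restricting the sum in (19) to $l<k$. It involves only $\omega_0,\dots,\omega_k$.

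Consider an auxiliary run in which the query $p_k$ is answered from the $k$-th truncated equation. In this run, $p_k$ depends only on the seed and on $\omega_0,\dots,\omega_{k-1}$, for $0\le k\le n$. A point of $D$ has at most $2(N+1)/\delta$ entries that are at least $\delta$. Therefore, with probability at least $1-2(n+1)(N+1)/(\delta R)$,

$$p_k^i(\omega_l)<\delta\qquad\text{for all }i,\text{ all }k\le n\text{ and all }l\ge k. \tag{21}$$

When (21) holds, the true equation and the $k$-th truncated one agree in a neighborhood of $p_k$. By induction on $k$, the true run then coincides with the auxiliary run. The case $k=n$ of (21) gives

$$\|p_n-x^*\|\ge\sum_{i=j}^Nw_i'\sum_{l=n}^N\big(\xi_{il}(\delta)-\delta\big)^+.$$

The worst-case error of the method is at least its average error over $\omega$, and the resulting bound does not depend on the method. Let $R\to\infty$, then $\delta,\eta\to0$, and finally $N\to\infty$. By (20) and (18),

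$$W_n\ge\sum_{i\ge j}w_i\Pr(Z_{n-j}\le i-j)=\mathbb E\,\varepsilon(\Theta_{n,j}).$$

For $j=0$ the operator $L$ is affine, so (16) follows as well. ∎

**Remark 2.** (a) The condition $P\le T$ always holds, and for $\kappa=1$ we get $W_n=\varepsilon(n)$. So the estimate $T^na$ of [1] cannot be improved without information about the size of $P$ relative to $T$. The choice $j=0$ shows this even when $F'=I$.

(b) The examples depend on $n$, and a setting places no bound on the dimension or on the norms of $L'$ and $L''$. There is thus no conflict with the quadratic convergence of Newton's method at a fixed regular solution. Example 2 below gives a single equation on which Newton's method is slow for all $n$.

## V. APPLICATIONS

We first evaluate the bounds for geometric and polynomial decay.

**Corollary.** Let $n\ge1$.

(i) Let $\varepsilon(t)=\lambda^t$ with $0<\lambda<1$, and put

$$\varrho=\lambda\max\Big\{\frac{1+\kappa}2,\ \frac{\kappa}{1-(1-\kappa)\lambda}\Big\}.$$

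Then $\varrho^n\le W_n\le n\varrho^n/(1-\lambda)$. For $\kappa=0$,

$$W_n=\frac{(2-\lambda)\lambda^n}{2^{n+1}(1-\lambda)+\lambda^{n+1}}. \tag{22}$$

(ii) Let $\varepsilon(t)=(1+t)^{-\gamma}$ with $0<\gamma<1$. If $\kappa=0$, then $W_n\sim\Gamma(1-\gamma)\,2^{-\gamma(n+1)}$. If $\kappa>0$, then $W_n\sim(\kappa/n)^\gamma$ as $n\to\infty$, and for all $n$,

$$(2J_n)^{-\gamma}\le W_n\le\frac8{1-\gamma}\,J_n^{-\gamma},\qquad J_n=\min_{0\le j\le n}\Big(2^j+\frac{n-j}\kappa\Big). \tag{23}$$

**Proof.** (i) We have $\mathbb E\lambda^{Z_m}=\big(\kappa\lambda/(1-(1-\kappa)\lambda)\big)^m$. Also $Y_j\ge j$ and $\Pr(Y_j=t)\le\beta^{-j}$, with equality at $t=j$. Hence

$$(\lambda/\beta)^j\le\mathbb E\lambda^{Y_j}\le\frac{(\lambda/\beta)^j}{1-\lambda}.$$

The lower bound follows from (15) with $j=0$ and $j=n$. The upper bound follows from (4) by summing over $j$. For $\kappa=0$, multiply (5), with $j=n$, by $\lambda^\tau$ and sum over $\tau$. This shows that $\mathbb E\lambda^{Y_n}$ is the right side of (22).

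(ii) Suppose that a nonnegative integer variable $\zeta$ takes each value with probability at most $q$. Splitting the expectation at $1+\zeta=1/q$ gives

$$\mathbb E(1+\zeta)^{-\gamma}\le\frac{2q^\gamma}{1-\gamma}. \tag{24}$$

Let $\kappa=0$. Putting $\lambda=\exp(-s2^{-n-1})$ in (22) shows that $2^{-n-1}Y_n$ converges in distribution to an exponential variable of mean one. Inequality (24), with $q=2^{-n}$ and an exponent in $(\gamma,1)$, gives uniform integrability. The first asymptotic formula follows.

Let $\kappa>0$. Since $\mathbb E\,Y_j=\beta+\dots+\beta^j\le2^{j+1}-2$ (see [6]), Jensen's inequality gives

$$\mathbb E\,\varepsilon(\Theta_{n,j})\ge\Big(2^{j+1}-1+\frac{n-j}\kappa\Big)^{-\gamma}. \tag{25}$$

This proves the lower bound in (23).

For the upper bound, draw the heads and tails from an infinite sequence of fair coin tosses. Let $Y_j'$ be the number of these tosses up to the first run of $j$ heads. If $j+m=n+1$, a score of $n$ requires either $m$ gains or a run of $j$ heads. Hence $\Theta_n\ge\min(Y_j',Z_m)$, and

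$$W_n\le\mathbb E\,\varepsilon(Y_j')+\mathbb E\,\varepsilon(Z_m). \tag{26}$$

For $m\ge2$, the negative binomial identity $\mathbb E\frac{m-1}{Z_m-1}=\kappa$ and Jensen's inequality give $\mathbb E\,\varepsilon(Z_m)\le(\kappa/(m-1))^\gamma$. Applying (24) to $Z_1$ and $Y_j'$, we obtain for all $m\ge1$

$$W_n\le\frac2{1-\gamma}\Big(2^{-j\gamma}+(\kappa/m)^\gamma\Big).$$

Choose the least $j\ge0$ with $2^j\ge J_n/2$. Then $j\le n$. Moreover $m/\kappa\ge J_n/2$, since $J_n\le2^{j-1}+m/\kappa$ if $j\ge1$, and $J_n\le2$ if $j=0$. This proves (23).

Finally, (25) with $j=0$ and (26) with $j=\lfloor\sqrt n\rfloor$ give $W_n\sim(\kappa/n)^\gamma$. ∎

Formula (23) describes the transition between the two rates. The quantity $J_n$ doubles with each evaluation until it reaches about $1/\kappa$. After that it grows by only $1/\kappa$ per evaluation.

**Example 1.** Polynomial decay in (3) occurs for integral equations on $X=V=C[0,1]$, with the pointwise modulus as generalized norm. Let $0<\gamma<1$, $0<\kappa\le1$, and

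$$(Hu)(s)=\int_0^1u(\theta s)\,d\theta,\qquad a(s)=(1-\log s)^{-\gamma},\quad a(0)=0.$$

Since $a$ is increasing, $y=a-Ha\ge0$. Consider (1) with

$$F(x)=x-y-(1-\kappa)Hx,\qquad Q(x)=-\kappa H|x|,\qquad A=F',\quad r_n=0.$$

We may take $L(u)=y+(1-\kappa)Hu$ and $P=M=\kappa H$, so that $T=H$ and $x^*=a$. Each function $H^ta$ is increasing, and

$$\varepsilon(t):=\|H^ta\|=(H^ta)(1)=\mathbb E(1+G_t)^{-\gamma}\sim t^{-\gamma},$$

where $G_t$ is a sum of $t$ independent exponential variables of mean one.

The iterates are nonnegative, so $a-x_{n+1}=(1-\kappa)H(a-x_{n+1})+\kappa H(a-x_n)$. It follows that $a-x_n=\mathbb E\,H^{Z_n}a$. Thus Theorem 1(iii) holds with equality, and $\|x^*-x_n\|\sim(\kappa/n)^\gamma$.

**Example 2.** Under (H$_1$)–(H$_5$) with $P=0$, Newton's method can converge arbitrarily slowly on a single quadratic equation. Let $(b_k)$ be a nonincreasing null sequence with $2^{-k}\le b_k\le1$. Let $X=V$ consist of the arrays $u=(u_{k,i})$, with $k\ge0$ and $0\le i\le k+2^k$, for which

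$$\|u\|=\sup_k\ b_k2^{-k}\sum_i4^{-(k-i)^+}|u_{k,i}|<\infty.$$

Use the coordinatewise modulus, and let $a$ be the array of ones. Take $F=I-L$, $A=F'$ and $Q=0$, where

$$L(u)_{0,0}=1,\qquad L(u)_{k,0}=u_{k-1,k-1}^2\ \ (k\ge1),\qquad L(u)_{k,i}=u_{k,i-1}\ \ (i\ge1).$$

The linear part of $L$ has norm at most $4$. The quadratic part has norm at most $\sup_k b_k8^{-k}4^{k-1}b_{k-1}^{-2}\le1$. The unique solution is $x^*=a$.

Every coordinate other than $(0,0)$ depends on one predecessor. The entry $(T^ta)_{k,i}$ equals $2^{k-l}$ if the $t$-th predecessor of $(k,i)$ lies in row $l$, and is zero if that predecessor does not exist. Distinct coordinates of row $k$ have distinct $t$-th predecessors, and only $l+1$ coordinates of a row $l<k$ can occur. Hence row $k$ contributes at most

$$b_k2^{-k}\Big(k+1+2^k+\sum_{l<k}(l+1)2^{k-l}\Big)\le6b_k$$

to the norm of $T^ta$. It contributes nothing once $t>3\cdot2^k$. Therefore $T^ta\to0$.

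By induction, the Newton iterate $x_n$ vanishes in all rows $k\ge n$, because the linearization of $u^2$ at $0$ is zero. Consequently

$$\|x^*-x_n\|\ge b_n\qquad(n\ge0).$$

For $b_k=2^{-\gamma k}$ with $0<\gamma<1$, we get $\|T^ta\|=O(t^{-\gamma})$. By Theorem 1, the error then has exact order $2^{-\gamma n}$, the minimax order found in the Corollary.

## CONCLUSION

For linear $P\le\kappa T$, lattice-valued norms and majorants satisfying (H$_5$), the error of the perturbed Newton-like method is bounded by an explicit average of the vectors $T^ta$. When only the decay of $\|T^ta\|$ and the number $\kappa$ are prescribed, no method based on local evaluations improves this bound by more than a factor $n$. We found the minimax error exactly for $\kappa=0$, for $\kappa=1$ and for affine majorants. For $0<\kappa<1$ and general majorants, we found the optimal ratio under geometric decay and the leading asymptotic term under decay $(1+t)^{-\gamma}$ with $0<\gamma<1$. The exact value of $W_n$ in that range of $\kappa$ remains open for $n\ge2$.
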